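# A One-Threshold Proof of the Strong $\ell_p$-Characterization of Asymptotically Mean Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva proved that the relative best $k$-term $\ell_p$-approximation error of an asymptotically mean stationary (AMS) process converges almost surely when a fixed fraction of the coefficients is kept, and he computed the limit. This work gives a short proof of that theorem, with and without ergodicity. After $k$ is changed by $o(n)$, the error is given exactly by sample averages, and such a change does not affect the limit. The argument uses one threshold and four ergodic averages. It treats densities, atoms and infinite moments together. We also show that an accompanying formula for limiting probabilities is false in some boundary cases, and we determine exactly when it holds.

## 1. Introduction

A random sequence is compressible when a small fraction of its coordinates carries most of its $\ell_p$-norm. Amini et al. [1] and Gribonval et al. [2] measured this through the relative error of the best $k$-term approximation of the first $n$ samples. For i.i.d. processes with a suitable density, [2, Prop. 1] gives the almost sure limit of this error when $k/n$ tends to a rate $r$. Silva and Derpich [3] studied stationary ergodic processes. Silva [4, Ths. 1 and 3] then obtained the almost sure limit for every AMS process, with no regularity condition on its distribution.

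The proof in [4] squeezes the error between its values along countable families of thresholds. For a finite $p$-moment it distinguishes four cases, according to the position of $r$ relative to the jumps of the tail function, and it breaks ties with auxiliary Bernoulli processes. An infinite moment requires a further argument.

A shorter route is available from statistics, because the $p$-th power of the error is a value of an empirical Lorenz curve. Strong laws for Lorenz curves and $L$-statistics are known for i.i.d. data [5, 6] and for stationary ergodic data [7, 8, 9]. Their standard derivation proves convergence of the whole empirical distribution function, inverts it to obtain convergence of quantiles, and passes to the limit under an integral. Closest to our method is the comparison of a trimmed sum with a sum clipped at a population quantile [10, 11, 12]. That comparison leaves a remainder, which is controlled through the empirical quantile.

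### 1.1 Contributions of this Work

We prove the almost sure limit theorems of [4] in full, including their closed forms, from two observations.

- If $j$ lies between the number of entries of magnitude $>\tau$ and the number of entries of magnitude $\ge\tau$, then the best $j$-term error is given exactly by the sum clipped at $\tau$.
- The $i$-th largest entry carries at most a fraction $1/i$ of $\|x^n\|_p^p$. At a positive rate, $k$ can therefore be replaced by any $j=k+o(n)$.

We take for $j$ the point of that interval nearest to $k$. No convergence of distribution functions or quantiles is needed, and there is no tie-breaking, approximation of the threshold, or interchange of limits. The only outside tools are the point-wise ergodic theorem and the ergodic decomposition, both for stationary laws. The latter is needed even to state the non-ergodic result.

The ingredients are classical, and the contribution is the way they are combined. The clipped expression for the limit is a form of the Rockafellar–Uryasev formula [13]; see [14, Cor. 4.3] for arbitrary distributions. The $1/i$ bound is the embedding of $\ell_p$ in weak $\ell_p$, familiar from nonlinear approximation [15]. Comparing $k$ with threshold counts is already done in [3, 4]. The passage from stationary to AMS laws through invariant events follows Gray and Kieffer [16].

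One assertion of [4] cannot be proved as printed. The formula for limiting probabilities in [4, Th. 3 ii)] has counterexamples, and we prove a corrected version.

### 1.2 Organization of the Paper

Section 2 sets the notation and states the two tools. Sections 3 and 4 state the results, and Section 5 discusses them. The proofs are in Sections 6 and 7. The appendices contain the compressibility dichotomy and the analysis of the boundary cases. Neither appendix is used for the almost sure limits.

## 2. Preliminaries

Fix $p>0$. Given $x^n=(x_1,\dots,x_n)\in\mathbb R^n$, order its entries so that $|x_{n,1}|\ge\dots\ge|x_{n,n}|$. For an integer $k\ge0$, put

$$
\sigma_p(k,x^n)\equiv\Big(\sum_{k<i\le n}|x_{n,i}|^p\Big)^{1/p},
\qquad
\tilde\sigma_p(k,x^n)\equiv\frac{\sigma_p(k,x^n)}{\|x^n\|_p},
$$

with the convention $\tilde\sigma_p(k,0)=0$. Let $\mathcal A^{n,k}_d\equiv\{x^n:\tilde\sigma_p(k,x^n)\le d\}$. A sequence $(k_n)$ of non-negative integers *has rate $r$* if $k_n/n\to r$.

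We realize a process $\mathbf X=(X_n)_{n\ge1}$ as the coordinate process on $\mathbb R^{\mathbb N}$ under a Borel probability $\mu$. The law of $X^n=(X_1,\dots,X_n)$ is written $\mu_n$.

**Definition 1** [4]. $\mathbf X$ has a *strong $\ell_p$-characterization* if, for each $r\in(0,1]$ and each $(k_n)$ of rate $r$, the error $\tilde\sigma_p(k_n,X^n)$ converges almost surely to a limit that does not depend on the choice of $(k_n)$.

**Definition 2** [1]. $\mathbf X$ is *$\ell_p$-compressible* if, for all $d,\epsilon\in(0,1)$, the least $k$ with $\mu_n(\mathcal A^{n,k}_d)\ge1-\epsilon$ is $o(n)$.

### 2.1 AMS Processes

Let $T(x_1,x_2,\dots)=(x_2,x_3,\dots)$. A law is *stationary* if $T$ preserves it. The law $\mu$ is *AMS* if

$$
\bar\mu(F)\equiv\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\mu(T^{-i}F)
$$

exists for every Borel set $F$. The limit $\bar\mu$ is then a stationary probability, called the *stationary mean* [16, 17]. A Borel set $F$ is *invariant* if $T^{-1}F=F$. In that case all terms of the average are equal, so

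$$
\mu(F)=\bar\mu(F)\quad\text{for every invariant }F. \tag{1}
$$

### 2.2 Ergodicity

A law is *ergodic* if every invariant set has probability $0$ or $1$. We use two textbook theorems.

**Point-wise ergodic theorem** (Birkhoff; see [17]). *If $\eta$ is stationary and ergodic and $h:\mathbb R\to[0,\infty)$ is Borel, then $\frac1n\sum_{i\le n}h(X_i)\to\int h\,d\eta_1\in[0,\infty]$, $\eta$-almost surely.*

The case of an infinite integral follows from the integrable case by truncating $h$.

**Ergodic decomposition** [17, Ths. 8.3 and 10.1]. *There are stationary ergodic laws $P_{\mathbf x}$, indexed by $\mathbf x\in\mathbb R^{\mathbb N}$, with $P_{T\mathbf x}=P_{\mathbf x}$ and the following property. For every Borel set $F$, the map $\mathbf x\mapsto P_{\mathbf x}(F)$ is Borel, and every stationary law $\eta$ satisfies*

$$
\eta(F)=\int P_{\mathbf x}(F)\,d\eta(\mathbf x). \tag{2}
$$

The component $P_{\mathbf x}$ is denoted by $\mu_{\Psi(\mathbf x)}$ in [4]. We write $P_{\mathbf x,n}$ for its $n$-dimensional marginal and $\nu_{\mathbf x}\equiv P_{\mathbf x,1}$.

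## 3. Strong $\ell_p$-Characterization for AMS and Ergodic Processes

For $\tau\ge0$, let $B_\tau\equiv\{u\in\mathbb R:|u|\ge\tau\}$ and $C_\tau\equiv\{u\in\mathbb R:|u|>\tau\}$. Given a probability $\nu$ on $\mathbb R$ and $r\in(0,1]$, we call $\tau$ an *$r$-threshold* of $\nu$ if

$$
\nu(C_\tau)\le r\le\nu(B_\tau). \tag{3}
$$

One such number is

$$
\tau(\nu,r)\equiv\min\{t\ge0:\nu(C_t)\le r\}. \tag{4}
$$

The minimum exists because $\nu(C_t)$ is right-continuous and decreases to $0$. At this point $\tau$, we have $\nu(B_\tau)=\lim_{t\uparrow\tau}\nu(C_t)\ge r$ if $\tau>0$, and $\nu(B_\tau)=1$ if $\tau=0$.

Let $M(\nu)\equiv\int|u|^p\,d\nu\in[0,\infty]$. When $0<M(\nu)<\infty$, define the probability $v_p(B)\equiv M(\nu)^{-1}\int_B|u|^p\,d\nu$.

### 3.1 Main Result

**Theorem 1** (cf. [4, Th. 1]). *Let $\mathbf X$ be AMS and ergodic, and put $\nu=\bar\mu_1$. Let $r\in(0,1]$ and let $\tau$ be any $r$-threshold of $\nu$. Almost surely, for all $(k_n)$ of rate $r$,*

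$$
\lim_{n\to\infty}\tilde\sigma_p(k_n,X^n)=f_{p,\nu}(r)\equiv
\left(\frac{\int\min(|u|,\tau)^p\,d\nu-r\tau^p}{M(\nu)}\right)^{1/p}, \tag{5}
$$

*where the quotient is read as $0$ if $M(\nu)=0$. In particular, $\mathbf X$ has a strong $\ell_p$-characterization. The limit takes the following forms.*

*i) If $M(\nu)=\infty$, then $f_{p,\nu}(r)=0$.*

*ii) If $0<M(\nu)<\infty$, then every solution $\tau$ of $\nu(B_\tau)=r$ gives*

$$
f_{p,\nu}(r)=\sqrt[p]{1-v_p(B_\tau)}.
$$

*A solution exists whenever $\nu$ has no atoms, in particular when it has a density.*

*iii) If $0<M(\nu)<\infty$ and that equation has no solution, then $r=\nu(C_\tau)+\alpha\,(\nu(B_\tau)-\nu(C_\tau))$ for a unique $\alpha\in[0,1)$, and*

$$
f_{p,\nu}(r)=\sqrt[p]{1-v_p(C_\tau)-\alpha\,(v_p(B_\tau)-v_p(C_\tau))}.
$$

Section 6 contains the proof.

### 3.2 Analysis and Interpretations of Theorem 1

1. A threshold need not be unique or positive. The value in (5) is the same for all thresholds, since the left side does not involve $\tau$.
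2. The exceptional null set does not depend on $(k_n)$, so $k_n$ may be chosen after seeing the data.
3. The case $M(\nu)=0$, that is $\nu=\delta_0$, is included. The expressions in [4] are undefined there.

The dichotomy of [3] and [4, Th. 2] is a consequence, proved in Appendix A.

**Corollary 1.** *For an AMS ergodic process with $\nu=\bar\mu_1$, the following are equivalent: the process is $\ell_p$-compressible; $f_{p,\nu}$ vanishes on $(0,1]$; $M(\nu)\in\{0,\infty\}$.*

## 4. Strong $\ell_p$-Characterization for AMS Processes

Without ergodicity, the limit depends on the component that contains the realization. Define

$$
Z_r(\mathbf x)\equiv f_{p,\nu_{\mathbf x}}(r),
\qquad
K\equiv\{\mathbf x:P_{\mathbf x}\text{ is $\ell_p$-compressible}\}.
$$

### 4.1 Main Result

**Theorem 2** (cf. [4, Th. 3]). *Let $\mathbf X$ be AMS and let $r\in(0,1]$.*

*i) Almost surely, $\tilde\sigma_p(k_n,X^n)\to Z_r(\mathbf X)$ for all $(k_n)$ of rate $r$. In particular, $\mathbf X$ has a strong $\ell_p$-characterization.*

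*ii) For every $d\in[0,1)$ and every $(k_n)$ of rate $r$,*

$$
\mu(Z_r<d)\le\liminf_n\mu_n(\mathcal A_d^{n,k_n})\le\limsup_n\mu_n(\mathcal A_d^{n,k_n})\le\mu(Z_r\le d). \tag{6}
$$

*If $\mu(Z_r=d)=0$, which holds for all but countably many $d$, then*

$$
\begin{aligned}
\lim_n\mu_n(\mathcal A_d^{n,k_n})
&=\int\lim_nP_{\mathbf x,n}(\mathcal A_d^{n,k_n})\,d\mu(\mathbf x)\\
&=\mu(Z_r\le d)=\mu(K)+\mu(K^c\cap\{Z_r\le d\}).
\end{aligned} \tag{7}
$$

Section 7 contains the proof.

### 4.2 Analysis and Interpretations of Theorem 2

In [4], formula (7) is asserted for every $d\in[0,1)$. Two stationary ergodic processes show that a restriction is necessary. In both, take $r=1/2$ and $k_n=\lfloor n/2\rfloor$.

**Example 1.** Let $X_n\equiv1$ and $d=2^{-1/p}$. Then $\tilde\sigma_p(k_n,X^n)^p=1-k_n/n$. Hence $\mu_n(\mathcal A_d^{n,k_n})$ equals $1$ for even $n$ and $0$ for odd $n$, and it has no limit.

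**Example 2.** Let $\mathbf X$ be i.i.d. Cauchy, with $p=1$ and $d=0$. By Theorem 1, $Z_r=0$ almost surely, so the right side of (7) is $1$. Almost surely no coordinate vanishes, so the left side is $0$.

The exact condition is the following. It is proved in Appendix B.

**Proposition 1.** *Let $\mathbf X$ be AMS, $r\in(0,1]$, $d\in[0,1)$ and $S(\mathbf x)\equiv\nu_{\mathbf x}(C_0)$. Then $\mu_n(\mathcal A_d^{n,k_n})\to\mu(Z_r\le d)$ for every $(k_n)$ of rate $r$ if, and only if,*

- *$\mu(Z_r=d)=0$, in the case $d>0$;*
- *$\mu(Z_r=0)=\mu(S<r)$, in the case $d=0$.*

## 5. Summary and Discussion of the Results

Both almost sure limits come from one statement about an individual sequence, Lemma 1 below. It assumes the convergence of four sample averages, and its proof consists of one identity and one inequality.

The distinctions made in [4] disappear for simple reasons. Ties at the threshold need no treatment, because the identity is valid however many of the tied entries are kept. An infinite moment needs no treatment, because the only unbounded average sits in a denominator. Finally, the hypothesis of the lemma describes an invariant event, so it passes at once from stationary ergodic laws to AMS laws. This also covers mixtures whose stationary mean has an infinite $p$-moment although every component has a finite one.

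## 6. Proof of Theorem 1

### 6.1 Preliminaries

Let $\tau$ be an $r$-threshold of $\nu$. If $M(\nu)>0$, we call $\mathbf x\in\mathbb R^{\mathbb N}$ *typical for $(\nu,\tau)$* when

$$
\frac1n\sum_{i=1}^nh(x_i)\longrightarrow\int h\,d\nu
\quad\text{for }\ h=\mathbf 1_{C_\tau},\ \ \mathbf 1_{B_\tau},\ \ \min(|\cdot|,\tau)^p,\ \ |\cdot|^p. \tag{8}
$$

The last limit may be infinite. If $M(\nu)=0$, we call $\mathbf x$ typical when it has finitely many non-zero terms. In either case, $\mathbf x$ is typical if and only if $T\mathbf x$ is.

**Lemma 1.** *If $\mathbf x$ is typical for $(\nu,\tau)$ and $(k_n)$ has rate $r$, then $\tilde\sigma_p(k_n,x^n)$ converges to the right side of (5).*

*Proof.* If $M(\nu)=0$, the error is eventually $0$ because $k_n\to\infty$. Assume $M(\nu)>0$, so that $x^n\ne0$ for large $n$. Put

$$
a_n=\#\{i\le n:|x_i|>\tau\},\qquad
b_n=\#\{i\le n:|x_i|\ge\tau\},\qquad
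j_n=\max(a_n,\min(k_n,b_n)).
$$

By (8) and (3),

$$
j_n/n\longrightarrow\max\big(\nu(C_\tau),\min(r,\nu(B_\tau))\big)=r.
$$

Since $a_n\le j_n\le b_n$, the $j_n$ largest entries of $x^n$ have magnitude at least $\tau$, and the others have magnitude at most $\tau$. Therefore

$$
\sigma_p(j_n,x^n)^p=\sum_{i=1}^n\min(|x_i|,\tau)^p-j_n\tau^p. \tag{9}
$$

Dividing by $\sum_{i\le n}|x_i|^p$ and using (8) shows that $\tilde\sigma_p(j_n,x^n)$ converges to the right side of (5).

It remains to replace $j_n$ by $k_n$. The ordering gives $|x_{n,i}|^p\le\|x^n\|_p^p/i$. The sums defining $\sigma_p(k_n,x^n)^p$ and $\sigma_p(j_n,x^n)^p$ differ in at most $|k_n-j_n|$ terms, each with index $i>\min(k_n,j_n)$. Hence

$$
\big|\tilde\sigma_p(k_n,x^n)^p-\tilde\sigma_p(j_n,x^n)^p\big|\le\frac{|k_n-j_n|}{1+\min(k_n,j_n)}. \tag{10}
$$

The right side tends to $0$, because both sequences have rate $r>0$. ∎

### 6.2 Main Argument

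By (1), the stationary law $\bar\mu$ is ergodic. The point-wise ergodic theorem shows that $\bar\mu$-almost every sequence is typical for $(\nu,\tau)$. (If $M(\nu)=0$, this holds because $\bar\mu$ is concentrated on the zero sequence.) The typical sequences form an invariant set, so by (1) they also have $\mu$-probability one. Lemma 1 now gives (5).

We turn to the closed forms. The numerator in (5) is finite, which gives i). Suppose that $0<M(\nu)<\infty$. By (3), we can write $r=\nu(C_\tau)+\alpha\,\nu(B_\tau\setminus C_\tau)$ with $\alpha\in[0,1]$. The numerator then equals

$$
\int_{|u|\le\tau}|u|^p\,d\nu-\alpha\,\tau^p\,\nu(B_\tau\setminus C_\tau)
=M(\nu)\big[1-v_p(C_\tau)-\alpha\,v_p(B_\tau\setminus C_\tau)\big].
$$

Any solution of $\nu(B_\tau)=r$ is a threshold for which we may take $\alpha=1$. If $\nu$ has no atoms, (3) shows that every threshold is such a solution. This proves ii). If there is no solution, then $\nu(C_\tau)\le r<\nu(B_\tau)$, so $\alpha$ is unique and smaller than $1$. This proves iii). ∎

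## 7. Proof of Theorem 2

**Part i).** Let $\tau_{\mathbf x}=\tau(\nu_{\mathbf x},r)$, as in (4), and put

$$
E\equiv\{\mathbf x:\mathbf x\text{ is typical for }(\nu_{\mathbf x},\tau_{\mathbf x})\}.
$$

By Lemma 1, it suffices to prove that $\mu(E)=1$.

The map $\mathbf x\mapsto\tau_{\mathbf x}$ is Borel, since for $t\ge0$ we have $\tau_{\mathbf x}\le t$ exactly when $\nu_{\mathbf x}(C_t)\le r$. The four functions in (8) are thus jointly Borel in $(\mathbf x,u)$, and their integrals against $\nu_{\mathbf x}$ are Borel in $\mathbf x$. Consequently, $E$ and $Z_r$ are Borel. The set $E$ is invariant because $\nu_{T\mathbf x}=\nu_{\mathbf x}$.

Let $\eta$ be any stationary ergodic law. For each rational $t$, the invariant function $\mathbf x\mapsto\nu_{\mathbf x}((-\infty,t])$ is $\eta$-almost surely constant. By (2), the constant is $\eta_1((-\infty,t])$. Hence $\nu_{\mathbf x}=\eta_1$ for $\eta$-almost every $\mathbf x$, and the ergodic theorem gives $\eta(E)=1$, as in Section 6.2.

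In particular, $P_{\mathbf x}(E)=1$ for every $\mathbf x$. From (1) and (2),

$$
\mu(E)=\bar\mu(E)=\int P_{\mathbf x}(E)\,d\bar\mu(\mathbf x)=1.
$$

**Part ii).** By part i), almost surely, the indicator of $\{X^n\in\mathcal A_d^{n,k_n}\}$ is eventually $1$ on $\{Z_r<d\}$ and eventually $0$ on $\{Z_r>d\}$. Fatou's lemma gives (6).

The same reasoning under $P_{\mathbf x}$, using Theorem 1, gives

$$
P_{\mathbf x,n}(\mathcal A_d^{n,k_n})\longrightarrow\mathbf 1\{Z_r(\mathbf x)\le d\}
\quad\text{whenever }Z_r(\mathbf x)\ne d.
$$

If $\mu(Z_r=d)=0$, this limit and (6) give the first two equalities in (7). By Corollary 1, the set $K=\{\mathbf x:M(\nu_{\mathbf x})\in\{0,\infty\}\}$ is Borel and $Z_r$ vanishes on it. This gives the last equality. ∎

## Appendix A. Proof of Corollary 1

The sets $\mathcal A_d^{n,k}$ increase with $k$. Definition 2 therefore says that $\tilde\sigma_p(\lfloor rn\rfloor,X^n)\to0$ in probability for every $r\in(0,1]$. By Theorem 1, this is equivalent to $f_{p,\nu}\equiv0$, which holds when $M(\nu)\in\{0,\infty\}$.

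Conversely, suppose that $0<M(\nu)<\infty$, and choose $0<r<\nu(C_0)$. By (3), any $r$-threshold $\tau$ is positive. The numerator in (5) is a sum of two non-negative terms,

$$
\int_{|u|<\tau}|u|^p\,d\nu+\tau^p\,(\nu(B_\tau)-r).
$$

If both vanished, we would have $\nu(C_0)=\nu(B_\tau)=r$, a contradiction. Hence $f_{p,\nu}(r)>0$. ∎

## Appendix B. Proof of Proposition 1

Put $q=\mu(Z_r<d)$ if $d>0$, and $q=\mu(S<r)$ if $d=0$. In both cases the stated condition reads $q=\mu(Z_r\le d)$. We first show that

$$
\liminf_n\mu_n(\mathcal A_d^{n,k_n})\ge q
\qquad\text{and}\qquad
\limsup_n\mu_n(\mathcal A_d^{n,\lfloor sn\rfloor})\le q \tag{11}
$$

for every $(k_n)$ of rate $r$ and every $s\in(0,r)$.

*The case $d>0$.* The first bound is part of (6). If $r=1$, then $\tau=0$ is a threshold, so $Z_1=0$ and $q=1$, and the second bound is trivial. Let $r<1$. The mean of the $n-k$ smallest values $|x_i|^p$ is non-increasing in $k$, so Theorem 2 i) gives

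$$
\frac{Z_s^p}{1-s}\ge\frac{Z_r^p}{1-r}\quad\text{almost surely}.
$$

Thus $Z_s\le d$ implies $Z_r<d$ almost surely. The second bound follows from (6) at rate $s$.

*The case $d=0$.* The set $\mathcal A_0^{n,k}$ consists of the vectors with at most $k$ non-zero entries. Add $\mathbf 1_{C_0}$ to the list in (8). The proof of Theorem 2 i) then shows that the fraction of non-zero entries of $X^n$ tends to $S$ almost surely. Fatou's lemma gives both bounds, since $\mu(S\le s)\le q$.

If $q=\mu(Z_r\le d)$, then (6) and (11) give the asserted convergence.

For the converse, take $s_l\in(0,r)$ with $s_l\uparrow r$. By (11), there are $n_1<n_2<\cdots$ such that $\mu_n(\mathcal A_d^{n,\lfloor s_ln\rfloor})\le q+1/l$ for all $n\ge n_l$. Set $k_n=\lfloor s_ln\rfloor$ for $n_l\le n<n_{l+1}$, and choose the earlier terms arbitrarily. This sequence has rate $r$, and the first bound in (11) shows that $\mu_n(\mathcal A_d^{n,k_n})\to q$. Convergence to $\mu(Z_r\le d)$ along every sequence of rate $r$ therefore forces $q=\mu(Z_r\le d)$. ∎
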